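# Beating the $1+\phi$ bound for scheduling splittable jobs on unrelated machines

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider makespan minimization on unrelated machines when a job may be divided among several machines, at the cost of a setup time on each machine that it uses. Correa et al. gave a $(1+\phi+\varepsilon)$-approximation, where $1+\phi\approx 2.618$, and proved that neither their assignment LP nor the machine configuration LP can give a smaller factor. They proposed a job configuration LP and asked whether it has a smaller integrality gap and leads to a better algorithm. We answer both questions affirmatively. For arbitrary processing and setup times and every $\varepsilon>0$, we give a deterministic polynomial time $(48/19+\varepsilon)$-approximation algorithm, where $48/19<2.527$, and we show that the gap is at most $48/19$. The algorithm replaces extreme point rounding by an ascending auction in which jobs may abandon machines that they have won. We also prove that the gap of the job configuration LP is at least $2+1/450$. This relaxation therefore cannot match the factor 2 known for jobs that cannot be split.

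**Mathematics Subject Classification** 90B35 · 68W25 · 90C10

## 1 Introduction

Lenstra, Shmoys and Tardos [12] gave a 2-approximation for makespan minimization on unrelated machines, $R||C_{\max}$. A basic question is how much of this guarantee survives when jobs can be split and every part needs its own setup.

In the problem $R|\text{split,setup}|C_{\max}$ we have a set $M$ of $m$ machines and a set $J$ of $n$ jobs. Each pair $ij\in M\times J$ has a nonnegative integer *processing time* $p_{ij}$ and *setup time* $s_{ij}$. A *schedule* chooses fractions $x_{ij}\ge0$ with $\sum_i x_{ij}=1$ for every job $j$. A fraction $x_{ij}>0$ occupies machine $i$ for time $s_{ij}+p_{ij}x_{ij}$, and parts of the same job may run simultaneously. The goal is to minimize the largest machine load. We denote the optimum by OPT. When all $p_{ij}$ are zero, this is $R||C_{\max}$.

**Related work** Correa, Marchetti-Spaccamela, Matuschke, Stougie, Svensson, Verdugo and Verschae [5] obtained a $(1+\phi+\varepsilon)$-approximation, where $\phi$ is the golden ratio, by rounding an extreme point of a strengthened assignment LP. They showed that the bound $1+\phi$ is tight for that LP and also for the machine configuration LP. To get around this obstacle they introduced the *job configuration LP*, and left open whether it gives a better gap or a better algorithm. To our knowledge their factor has not been improved.

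They also proved that factors below $e/(e-1)$ are NP-hard to achieve. Recently Azar, Panigrahi and Vardi [1] ruled out every constant factor below 2, already for $R||C_{\max}$, under the Almost-Exponential Time Hypothesis.

On identical machines the splittable problem has an efficient approximation scheme [10]. The weighted completion time objective is studied in [6]. Fotakis, Matuschke and Papadigenopoulos [7] use extreme point rounding for the related model of malleable jobs, whose parts must run in unison. Chen [4] determined the gap of their relaxation for unrelated speeds, and showed that the analogue of the job configuration LP in that model has gap at least 2.

**Our contribution** We give a $(48/19+\varepsilon)$-approximation for $R|\text{split,setup}|C_{\max}$ and prove that the integrality gap of the job configuration LP lies between $2+1/450$ and $48/19$. Thus the gap is neither 2, as for the classical problem, nor $1+\phi$. The lower bound concerns the relaxation only. We do not determine the exact gap, and we do not decide whether another method can reach the factor 2.

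In Sect. 2 we derive knapsack cover inequalities from the job configuration LP. Following the technique of Carr et al. [3], we use them to reduce the problem to instances in which no job has a large fractional load on any single machine.

Sections 3 and 4 contain the main result. We schedule these instances by an ascending auction. The use of rising prices goes back to Kelso and Crawford [11] and Bertsekas [2], and a combinatorial 2-approximation for $R||C_{\max}$ is due to Gairing, Monien and Woclaw [8]. The usual analysis of such an auction needs every good with a positive price to remain sold. Setups destroy this property: a job that moves entirely to one machine no longer needs the other machines that it has won.

Our new ingredient is a way of charging for these abandoned machines. A job leaves only after being offered the idle time on its machines, including time abandoned by earlier jobs, and it is charged only for the shortfall that its own departure creates. This charge turns out to be little more than half the value of the offer.

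In Sect. 5 we construct the instance with gap larger than 2.

## 2 A knapsack cover relaxation

We write $a^+=\max\{a,0\}$. A job with $s_{ij}=p_{ij}=0$ for some $i$ can be deleted, so we assume $s_{ij}+p_{ij}>0$ throughout. The largest fraction of job $j$ that machine $i$ can process in time $t$ is

$$v_{ij}(t)=\max\{x\in[0,1] : x=0 \text{ or } s_{ij}+p_{ij}x\le t\}.$$

### 2.1 The linear programs

Fix a target makespan $C>0$. A *configuration* $f$ of job $j$ is a vector $x^f\ge0$ with $\sum_i x^f_i=1$. Its time $t_i^f$ on machine $i$ is $s_{ij}+p_{ij}x_i^f$ if $x_i^f>0$, and zero otherwise. Let $\mathcal F_j$ be the set of configurations with $t_i^f\le C$ for all $i$. The job configuration LP asks for a finitely supported $\lambda\ge0$ such that

$$
\begin{aligned}
\text{[CLP]:}\qquad \sum_{f\in\mathcal F_j}\lambda_f&=1 &&\text{for all } j\in J,\\
\sum_{j\in J}\sum_{f\in\mathcal F_j}\lambda_f t_i^f&\le C &&\text{for all } i\in M.
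\end{aligned}
$$

By [5, Theorem 9], feasibility is unchanged if one keeps only the finitely many maximal configurations used there. The *integrality gap* is the supremum of $\mathrm{OPT}/C$ over all instances and all $C$ for which [CLP] is feasible.

For a job $j$ and a set $S\subseteq M$, let $r_j(S)=1-\sum_{i\in S}v_{ij}(C)$. If $r_j(S)>0$, let $v^S_{ij}$ be defined like $v_{ij}$, but with processing time $p=r_j(S)\,p_{ij}$, and put

$$\alpha^S_{ij}=\max_{0<t\le C}\frac{v_{ij}^S(t)}{t}.$$

This equals $1/(s_{ij}+p)$ if $s_{ij}+p\le C$. It equals $(C-s_{ij})/(Cp)$ if $s_{ij}<C<s_{ij}+p$, and it is zero otherwise. The following relaxation has a variable $\ell_{ij}\ge0$ for the load of job $j$ on machine $i$:

$$\text{[KC]:}\qquad \sum_{j\in J}\ell_{ij}\le C\qquad\text{for all } i\in M, \tag{1}$$

$$\sum_{i\notin S}\alpha_{ij}^S\,\ell_{ij}\ge1\qquad\text{for all } j\in J,\ S\subseteq M \text{ with } r_j(S)>0. \tag{2}$$

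Keeping only $S=\emptyset$ gives the strengthened assignment LP of [5], written in terms of loads.

**Lemma 1** *If* [CLP] *is feasible for $C$, then so is* [KC]. *In particular,* [KC] *is feasible for every $C\ge\mathrm{OPT}$.*

*Proof* Let $\ell_{ij}=\sum_{f\in\mathcal F_j}\lambda_ft_i^f$. Then (1) holds. Suppose that $r=r_j(S)>0$ and $f\in\mathcal F_j$. Since $x_i^f\le v_{ij}(C)$, we have $\sum_{i\notin S}x_i^f\ge r$. Therefore

$$\sum_{i\notin S}\alpha^S_{ij}t_i^f\ \ge\ \sum_{i\notin S}v^S_{ij}(t_i^f)\ \ge\ \sum_{i\notin S}\min\{1,x_i^f/r\}\ \ge\ 1.$$

Averaging over $f$ gives (2). A schedule of makespan at most $C$ is a solution of [CLP], which gives the second claim. □

### 2.2 Reduction to spread instances

We fix a rational $\varepsilon\in(0,1)$ and the constants

$$\beta=\frac{10}{19},\qquad \tau=1+\beta=\frac{29}{19},\qquad T=1+\tau=\frac{48}{19}.$$

A *residual instance* has rational processing and setup times, an initial load $F_i\in\{0,1\}$ on each machine, and a set $E$ of admissible pairs. Jobs may use only admissible pairs. Each $ij\in E$ satisfies $s_{ij}<1$ and $c_{ij}:=s_{ij}+p_{ij}>0$. In a residual instance, sums over pairs range over $E$.

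A pair $ij\in E$ is *fast* if $c_{ij}\le 10/9$ and $v_{ij}(1)\ge1/2$, and *slow* otherwise. Its *efficiency* is

$$e_{ij}=\begin{cases}1/c_{ij}&\text{if } ij \text{ is fast},\\ v_{ij}(1)&\text{if } ij \text{ is slow}.\end{cases}$$

**Lemma 2** *Let $ij\in E$.*

(a) *For $0\le t\le1$ we have $v_{ij}(t)\le e_{ij}t$.*

(b) *If $ij$ is slow, then $0<e_{ij}<1$, and $e_{ij}t\le v_{ij}(t)$ whenever $t\ge1$ and $v_{ij}(t)<1$.*

(c) *If $ij$ is slow and $0\le t\le1$, then $e_{ij}t\le v_{ij}(t)+13/25$.*

*Proof* We omit the indices. If $x=v(t)>0$, then $t\ge s+px\ge cx$. This proves (a) for fast pairs.

A slow pair has $c>1>s$. Hence $p>0$, $e=(1-s)/p\in(0,1)$, and $v(t)=\min\{1,(t-s)^+/p\}$. The identity $et-(t-s)/p=s(1-t)/p$ gives (a) and (b).

On $[0,1]$ the function $et-v(t)$ is largest at $t=s$, where it equals $es$. If $v(1)<1/2$, then $es<1/2$. Otherwise $p>10/9-s$, and $es=s(1-s)/p\le13/25$ because

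$$\frac{13}{25}\Big(\frac{10}{9}-s\Big)-s(1-s)=\Big(s-\frac{19}{25}\Big)^2+\frac1{5625}>0. \qquad\square$$

**Definition 1** A residual instance is *spread* if there is a vector $y\in[0,1]^E$ with

$$F_i+\sum_j y_{ij}\le\tau\quad\text{for all } i,\qquad\qquad \sum_i e_{ij}y_{ij}\ge(1+2\varepsilon)\tau\quad\text{for all } j. \tag{3}$$

The essential condition is $y_{ij}\le1$: a machine has fractional capacity $\tau$, but no single job uses more than one unit of it. Sections 3 and 4 prove the following.

**Theorem 1** *Given a spread residual instance, a schedule of makespan at most $T$, including the initial loads, can be computed in time polynomial in the input size and $1/\varepsilon$.*

We first show that this implies the main result.

**Theorem 2** *For every $\varepsilon'>0$, there is a deterministic $(48/19+\varepsilon')$-approximation algorithm for $R|\text{split,setup}|C_{\max}$ whose running time is polynomial in the input size and $1/\varepsilon'$. The integrality gaps of* [KC] *and* [CLP] *are at most $48/19$.*

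*Proof* Given a rational target $C$, rescale time so that $(1+2\varepsilon)C=1$. For a vector $\ell\ge0$ define

$$y_{ij}=(1+2\varepsilon)\tau\,\ell_{ij},\qquad S_j=\{i: y_{ij}\ge1\}.$$

Call $\ell$ *acceptable* if it satisfies (1), and satisfies (2) for $S=S_j$ for each job with $r_j(S_j)>0$.

Suppose that $\ell$ is acceptable. Then $\sum_jy_{ij}\le\tau<2$, so the sets $S_j$ are pairwise disjoint. Reserve one unit of time for $j$ on each machine of $S_j$, and let $F_i$ be the time reserved on $i$. A job with $r_j(S_j)\le0$ can be completed in its reserved time.

Every other job processes a fraction $1-r_j(S_j)$ in its reserved time. We put the remainder in a residual instance, with processing times $r_j(S_j)p_{ij}$ and unchanged setup times. The pair $ij$ is admissible if $i\notin S_j$ and $\alpha_{ij}^{S_j}>0$. Such a pair has $s_{ij}\le C<1$ and $y_{ij}<1$. By Lemma 2(a), it also has $e_{ij}\ge\alpha^{S_j}_{ij}$.

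The restriction of $y$ to $E$ therefore satisfies (3). Theorem 1 gives a schedule of the original instance with makespan at most $T=T(1+2\varepsilon)C$. Every solution of [KC] is acceptable, so letting $\varepsilon\to0$ and using Lemma 1 proves both gap bounds. (Feasibility of [KC] is monotone in $C$, so rational targets suffice.)

For the algorithm we use the ellipsoid method [9] as in [3]. Given a candidate $\ell$, we test whether it is acceptable. If it is, we stop. Otherwise we have found a violated constraint of [KC], of polynomial encoding length. In polynomial time we thus obtain an acceptable vector or learn that [KC] is infeasible.

In the original time scale, $1/m\le\mathrm{OPT}\le\sum_j\min_i(s_{ij}+p_{ij})$. We try $C=(1+\varepsilon)^k/m$ for $k=0,1,\dots$ until an acceptable vector is found. By Lemma 1 this happens for some $C\le(1+\varepsilon)\mathrm{OPT}$. The makespan is then at most $T(1+2\varepsilon)(1+\varepsilon)\mathrm{OPT}$, and it suffices to take $\varepsilon$ to be a small constant multiple of $\varepsilon'$. □

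## 3 An auction for spread instances

We start with the idea. Machines have prices, and a price rises only when the machine is heavily loaded. We want the jobs to pay for a load of $\tau$ on every machine with a positive price. If each job can do so within a budget of $\tau$ times its willingness to pay, then (3) prevents the bidding from going on indefinitely.

The difficult case is a job that collects slow machines that almost suffice and then moves to a fast machine. In units of its willingness to pay, the fast machine costs 1. If the job held its slow machines alone, paying for time $\tau$ and receiving time $T$ on each, then they cost up to $\tau/T$. The budget condition $1+\tau/T\le\tau$, with $T=1+\tau$, is exactly $T\ge1+\phi$. The rules below let two jobs share a slow machine and reduce the second cost to $\beta$.

**Prices and bids** Machine $i$ has a *price* $q_i$, initially 0. Job $j$ has a *level* $u_j$, initially 1, and a *previous level* $\bar u_j$, initially 0. We write $b_{ij}=u_je_{ij}$, always using the current level.

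**Holdings** Job $j$ has a *holding* $h_{ij}$ on machine $i$, initially 0. Its possible values are

$$h_{ij}\in\{0,c_{ij}\}\ \text{ if } ij \text{ is fast},\qquad h_{ij}\in\{0,\tfrac1{200},\tfrac2{200},\dots,1\}\cup\{2\}\ \text{ if } ij\text{ is slow}.$$

A holding of size 2 consists of two *lots* of size 1, with *bids* $b_{ij}$ and $b_{ij}/2$. Any other positive holding is a single lot with bid $b_{ij}$. We write $L_i=F_i+\sum_jh_{ij}$.

A job is in one of three states. A *split* job has holdings only on slow pairs. A *whole* job has exactly one positive holding, on a fast pair. A whole job whose lot is removed becomes *displaced*. Initially all jobs are split.

**Debts** There are *debts* $d_{ij}\ge0$. They are zero on machines of price zero, and on the other machines we maintain

$$\sum_jd_{ij}=(\tau-L_i)^+. \tag{4}$$

When $h_{ij}$ decreases, any increase of the right-hand side is added to $d_{ij}$. When $h_{ij}$ increases, any decrease of the right-hand side is subtracted first from $d_{ij}$, and then from the other debts on $i$ in any order. The algorithm changes $q_i$ only at moments when $L_i\ge2>\tau$. At such moments all debts on $i$ are zero, so price changes preserve (4).

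**Offers** Job $j$ is a *guest* of machine $i$ if $ij$ is fast and $d_{ij}>0$. Among the jobs with a holding of size at least 1 on a slow pair at $i$, if there are any, the one with the largest $b_{ij}$ is the *owner* of $i$. Ties are broken by a fixed order. The time *offered* by machine $i$ to a split job $j$ is

$$z_{ij}=\begin{cases}1&\text{if } j \text{ is a guest of } i,\\ h_{ij}+T-L_i&\text{if } j\text{ is the owner of } i\text{ and } i\text{ has no guest},\\ h_{ij}&\text{otherwise.}\end{cases}$$

A split job is *short* if $\sum_iv_{ij}(z_{ij})<1$.

**Algorithm 1** Auction

While some job $j$ is displaced or short, perform the following iteration. First execute for $j$ the first of Steps 1–7 that applies.

1. If $j$ is displaced, put back each lot that it remembers whose bid is at least the price of its machine. Job $j$ becomes split.
2. If some slow pair has $0<h_{ij}<1$, increase this holding by $1/200$. Failing that, if some slow pair has $h_{ij}=0$ and $q_i<b_{ij}$, set $h_{ij}\leftarrow1/200$.
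3. If some slow pair has $h_{ij}=1$ and $q_i<b_{ij}/2$, set $h_{ij}\leftarrow2$.
4. If some slow pair has $h_{ij}=1$ and $i$ has a guest, transfer the guest's debt on $i$ to $j$.
5. If some slow pair has $h_{ij}=1$ and $q_i<b_{ij}$, and $j$ is not the owner of $i$, set $q_i\leftarrow b_{ij}$. Remove from $i$ all lots with smaller bids.
6. If some fast pair $i^*j$ has $q_{i^*}<b_{i^*j}$, *withdraw* all lots of $j$ and let $j$ remember them. Set $h_{i^*j}\leftarrow c_{i^*j}$. Job $j$ becomes whole.
7. Set $\bar u_j\leftarrow u_j$ and then $u_j\leftarrow(1+\varepsilon)u_j$.

Then *clear* the machines: while some machine has $L_i>T$, choose a lot on it with the smallest bid, set $q_i$ to that bid, and remove the lot.

In Step 5 both $j$ and the owner keep a lot of size 1, so $L_i\ge2$ before and after the step. We use the word *removed* only for lots lost in Step 5 or in clearing, and not for lots withdrawn in Step 6.

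## 4 Analysis of the auction

Unless stated otherwise, claims about the state refer to the moments between iterations. At these moments $L_i\le T$ for every machine.

**Lemma 3** *The following properties hold.*

(a) *Prices never decrease, and every lot on $i$ has bid at least $q_i$. When a lot is removed from $i$, or is not put back in Step 1, its bid is at most $q_i$.*

(b) *If $q_i<\bar u_je_{ij}$, then $ij$ is slow, and $h_{ij}\ge1$ whenever $j$ is split.*

(c) *If $j$ is a guest of $i$, then no other job has a debt on $i$, and $q_i\le b_{ij}$. Moreover, $d_{ij}\le c_{ij}-1$, so $d_{ij}\le1/9$ and $e_{ij}d_{ij}\le1/10$.*

(d) *Suppose that $j$ executes Step 6, and let $i\ne i^*$. After the withdrawal, $d_{ij}$ does not increase before $j$ next executes Step 1. Immediately after that Step 1, $h_{ij}$ and $d_{ij}$ are at most their values before Step 6.*

(e) *If $j$ is split, $ij$ is slow and $d_{ij}>0$, then $h_{ij}=1$ and $d_{ij}\le1/9$.*

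*Proof* (a) This is immediate from the rules and the fact that levels never decrease.

(b) When $j$ executes Step 7, Steps 2 and 6 do not apply. So every pair with $q_i<b_{ij}$ is slow and has $h_{ij}\ge1$. Afterwards the first unit of this holding has bid at least $\bar u_je_{ij}$. By (a), as long as $q_i<\bar u_je_{ij}$ this unit is not removed, and it is put back after any withdrawal.

(c) A debt on a fast pair arises only when its lot is removed in clearing. Just before this, $L_i>T$ and there are no debts on $i$. Just after it, $q_i=b_{ij}$ and $d_{ij}=\tau-L_i<\tau-T+c_{ij}=c_{ij}-1$.

As long as this debt is positive we have $L_i<\tau$, so the price is unchanged and no lot is removed from $i$. No lot is withdrawn from $i$ either. Indeed, a job executing Step 6 has holdings only of size 1 or 2. Size 2 contradicts $L_i<\tau$, and with size 1 Step 4 would apply. Finally, a transfer in Step 4 ends the guest's debt. Hence, while $j$ is a guest, its debt does not grow and no other debt appears on $i$.

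(d) A debt of $j$ increases only when the corresponding holding decreases or $j$ executes Step 4. This proves the first claim. Withdrawing a holding of size $h$ adds at most $h$ to the debt. If the debt is still positive at Step 1, then $q_i$ has not changed in the meantime. In that case the entire holding is put back, which reduces the debt by $h$ or to zero.

(e) Removing a slow lot leaves $L_i\ge\tau$, because the lot has size at most 1. So a split job acquires a slow debt only in Step 4. Then $h_{ij}=1$, and $d_{ij}\le1/9$ by (c). While the debt is positive we have $L_i<\tau$, so the holding is neither removed nor doubled. By (d) and its proof, the property is also preserved by a withdrawal and the subsequent return. □

We now define what the jobs pay. Let

$$w_{ij}=\min\{h_{ij},\tau\}+d_{ij},\qquad a_{ij}=q_iw_{ij}+(\bar u_je_{ij}-q_i)^+,\qquad A_j=\sum_ia_{ij}.$$

The first term of $a_{ij}$ pays for the holding and the debt. The second bounds what the fractional solution in (3) can gain from a cheap machine. The next two lemmas show that $A_j\le\tau u_j$ for every job.

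**Lemma 4** *If $j$ is whole or displaced, then $A_j\le\tau u_j$.*

*Proof* Consider the last execution of Step 6 by $j$. Its level has not changed since. Let $i^*$ be the chosen machine, and let $z_{ij}$ be the offers just before this step. We prove that

$$a_{i^*j}\le u_j,\qquad\qquad a_{ij}\le\beta u_j\,v_{ij}(z_{ij})\quad\text{for all } i\ne i^*. \tag{5}$$

Since $j$ was short, summing gives $A_j\le(1+\beta)u_j$.

On fast pairs the second term of $a_{ij}$ vanishes by Lemma 3(b). While $j$ is whole it has no debt on $i^*$, and $a_{i^*j}=q_{i^*}c_{i^*j}\le u_j$. Once it is displaced, $a_{i^*j}\le u_j/10$ by Lemma 3(c).

Now let $i\ne i^*$. After the withdrawal we have $h_{ij}=0$, the debt $d_{ij}$ does not increase, and $q_i$ increases only when this debt is zero. Hence $a_{ij}$ does not increase, and it suffices to prove (5) immediately after the withdrawal.

If $ij$ is fast, then $a_{ij}=0$ unless $j$ is a guest of $i$. For a guest, $a_{ij}\le u_j/10\le\beta u_jv_{ij}(1)$, as required.

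Suppose that $ij$ is slow. Write $q,b,z$ for $q_i,b_{ij},z_{ij}$. Let $h$ and $L$ be the holding and the load before the withdrawal, and let $d$ be the debt after it. Steps 2–5 did not apply, so $h\in\{0,1,2\}$. If $h=0$, then $q\ge b$ and $d=0$, so $a_{ij}=0$.

If $h\ge1$, then $i$ has no guest and $q\le b$. Thus

$$a_{ij}\le qd+b-q=b+q(d-1).$$

By Lemma 2(b) we have $bz\le u_jv_{ij}(z)$, so it suffices to show that $a_{ij}\le\beta bz$. Note that if $j$ is the owner, then (4) gives $d\le(\tau-L+h)^+=z-1$.

*Case 1: $h=2$.* Since $L\le T<3$, job $j$ is the owner. Also $q\le b/2$ and $z\ge2$. Hence $a_{ij}\le b+q(z-2)\le bz/2$.

*Case 2: $h=1$ and $j$ is the owner.* Since Step 3 did not apply, $q\ge b/2$. If $d\le1$, then

$$a_{ij}\le b+\tfrac b2(d-1)=\tfrac b2(d+1)\le bz/2.$$

If $d>1$, then $d\le10/9$ by Lemma 3(e). Therefore

$$a_{ij}\le bd\le\tfrac{10}{19}\,b(d+1)\le\beta bz.$$

*Case 3: $h=1$ and $j$ is not the owner.* Since Step 5 did not apply, $q=b$. The owner's unit remains on the machine, so $d\le\tau-1=\beta$. As $z=1$, we get $a_{ij}\le bd\le\beta bz$. □

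**Lemma 5** *If $j$ is split, then $A_j\le\tau u_j$.*

*Proof* By Lemma 3(a), (c) and (e), we have $q_i\le b_{ij}$ whenever $w_{ij}>0$. If the second term of $a_{ij}$ is positive, then $w_{ij}\ge1$ by Lemma 3(b), and

$$a_{ij}\le q_i(w_{ij}-1)+b_{ij}\le b_{ij}w_{ij}.$$

So $a_{ij}\le b_{ij}w_{ij}$ in all cases. It remains to show that $N_j:=\sum_ie_{ij}w_{ij}$ is at most $\tau$.

We first claim that

$$e_{ij}w_{ij}\le v_{ij}(z_{ij})\qquad\text{whenever } j\text{ is short and } h_{ij}\notin(0,1). \tag{6}$$

This is clear if $w_{ij}=0$. For a guest, the left side is at most $1/10$ and the right side is at least $1/2$. In the remaining case $ij$ is slow and $h_{ij}\ge1$, and by Lemma 2(b) it suffices to check that $w_{ij}\le z_{ij}$. If $d_{ij}=0$, then $w_{ij}\le h_{ij}\le z_{ij}$. If $d_{ij}>0$, then $L_i<\tau<2$, so $j$ is the owner, and $i$ has no guest by Lemma 3(c). Hence $z_{ij}=1+T-L_i\ge1+d_{ij}=w_{ij}$. This proves (6).

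Initially $N_j=0$. While $j$ is split, $N_j$ can increase only when $j$ executes Step 2, 3 or 4. We consider these steps, and then Step 1.

By the priority in Step 2, job $j$ never has more than one slow holding in $(0,1)$. Suppose that Step 2 increases a holding $h<1$ on machine $i$. Applying (6) to all other machines and Lemma 2(c) to $i$, we find that afterwards

$$N_j<1-v_{ij}(h)+e_{ij}\Big(h+\frac1{200}\Big)\le1+\frac{13}{25}+\frac1{200}<\tau.$$

Before Step 3, 4 or 6, inequality (6) applies to every machine, so $N_j<1$. Step 3 increases one value $w_{ij}$ by at most $\beta$, and Step 4 increases one by at most $1/9$. In both cases $e_{ij}<1$, so afterwards $N_j<\tau$.

Finally, consider Step 1. By Lemma 3(d), the terms with $i\ne i^*$ are at most their values before the last Step 6, so they sum to less than 1. The term for $i^*$ is at most $1/10$ by Lemma 3(c). Again $N_j<\tau$. □

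The next lemma is the only place where the instance needs to be spread.

**Lemma 6** *On a spread instance, $\sum_j\bar u_j\le n/\varepsilon$ after every iteration.*

*Proof* If $q_i>0$, then $\sum_jw_{ij}\ge\tau-F_i$. This is clear if some holding on $i$ exceeds $\tau$, and otherwise it follows from (4).

Let $y$ be as in Definition 1. Since $y_{ij}\le1$, we have $y_{ij}\bar u_je_{ij}\le y_{ij}q_i+(\bar u_je_{ij}-q_i)^+$. Summing over $E$ and using (3), together with Lemmas 4 and 5, gives

$$
\begin{aligned}
(1+2\varepsilon)\tau\sum_j\bar u_j
&\le\sum_iq_i(\tau-F_i)+\sum_{ij\in E}(\bar u_je_{ij}-q_i)^+\\
&\le\sum_jA_j\ \le\ \tau\sum_ju_j\ \le\ \tau\Big(n+(1+\varepsilon)\sum_j\bar u_j\Big).
\end{aligned}
$$

The last inequality holds because each $u_j$ equals 1 or $(1+\varepsilon)\bar u_j$. Rearranging proves the lemma. □

*Proof of Theorem 1* By Lemma 6, each job passes through $O(\varepsilon^{-1}\log(2n/\varepsilon))$ levels. Fix a pair $ij$ and a level of $j$. By Lemma 3(a), a lot that is removed, or is not put back, cannot be created again at this level. So for this pair and level, Step 2 is executed at most 200 times, and Steps 3 and 6 at most once each. Step 5 is executed at most once because it sets $q_i=b_{ij}$.

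Each execution of Step 6 leads to at most one execution of Step 1. It also creates at most one guest, and hence leads to at most one execution of Step 4. The algorithm therefore stops after $O(mn\,\varepsilon^{-1}\log(2n/\varepsilon))$ iterations. Each takes polynomial time. Positive prices are bids at one of polynomially many levels, and loads and debts have a fixed common denominator, so all numbers have polynomial encoding length.

At termination, process each whole job on the machine that it holds. Each split job satisfies $\sum_iv_{ij}(z_{ij})\ge1$, so it can be processed within its offered times. On a machine without a guest, only the owner receives more than its holding, and the total load is at most $T$. A machine with a guest has exactly one guest and has $L_i<\tau$, so its total load is at most $L_i+1<T$. □

## 5 The job configuration LP has gap larger than 2

If all processing times are zero, [CLP] is the relaxation of [12] and has gap 2. We now show that splitting makes the gap strictly larger. The outer part of our construction, with a top job and parent machines, is taken from the gap instances of [5]. The new part is a gadget with three machines. One of its jobs can be split only by pushing a second job away, and the two jobs then compete for a common machine. The LP does not see this dependence.

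**Theorem 3** *There is an instance for which* [CLP] *is feasible with target $C$ and $\mathrm{OPT}\ge(2+\frac1{450})C$.*

*Proof* We use rational data and $C=1$. Multiplying by a common denominator gives integer data.

A *gadget* has machines $i_1,i_2,i_3$ and jobs $j_1,j_2,j_3$, with the following pairs (setup time, processing time).

| | $i_1$ | $i_2$ | $i_3$ |
|---|---|---|---|
| $j_1$ | $(0,\ 4)$ | $(0,\ 4/3)$ | $(8/9,\ 0)$ |
| $j_2$ | $(0,\ 17/4)$ | $(1,\ 0)$ | $(0,\ 17/18)$ |
| $j_3$ | – | $(0,\ 5/2)$ | $(0,\ 5/3)$ |
| fixed load | $91/120$ | $161/1800$ | $149/2700$ |

Each fixed load is a separate job with that setup time and zero processing time on that machine.

There are $k=450^2$ *parent machines*, each with two gadgets of its own. The job $j_3$ of a gadget can also use its parent, with setup time $451/900$ and zero processing time. One *top job* has setup time 1 and zero processing time on every parent. All unspecified pairs have setup time 3 and zero processing time, so they are unused in any schedule of makespan below 3.

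*The fractional solution.* We describe a configuration within a gadget by its times on $(i_1,i_2,i_3)$.

- Job $j_1$ uses $(1,1,0)$ with weight $3/40$, and $(0,0,8/9)$ with weight $37/40$.
- Job $j_2$ uses $(1,0,13/18)$ with weight $1/6$, and $(0,1,0)$ with weight $5/6$.
- Job $j_3$ uses $(0,1,1)$ with weight $1/450$, and its parent alone with weight $449/450$.
- The top job uses each parent with weight $1/k$.

The three split configurations complete their jobs, since $\frac14+\frac34=\frac4{17}+\frac{13}{17}=\frac25+\frac35=1$. The loads of the gadget machines are

$$\frac{91}{120}+\frac3{40}+\frac16=1,\qquad \frac{161}{1800}+\frac3{40}+\frac56+\frac1{450}=1,\qquad \frac{149}{2700}+\frac{37}{45}+\frac{13}{108}+\frac1{450}=1.$$

Each parent has load $2\cdot\frac{451}{900}\cdot\frac{449}{450}+\frac1k=1$. Thus [CLP] is feasible for $C=1$.

*Integral schedules.* Suppose that some schedule has makespan less than $2+1/450$. Consider a parent used by the top job. If the jobs $j_3$ of both of its gadgets used it, its load would be $2+1/450$. So in one of these gadgets $j_3$ is processed entirely on $i_2$ and $i_3$. We work in this gadget.

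Define the *cost* of a job as its time on $i_2$ plus $3/2$ times its time on $i_3$. The fixed jobs have total cost $31/180$, and $j_3$ has cost $5/2$ however it is divided. Let $t_1$ and $t_2$ be the times of $j_1$ and $j_2$ on $i_1$. Then

$$t_1+t_2<2+\frac1{450}-\frac{91}{120}<\frac54 .$$

If $j_2$ uses $i_2$, its cost is at least 1. Otherwise its cost is $17/12-t_2/3$, which is also at least 1.

We claim that $j_1$ and $j_2$ together cost at least $7/3$. If $j_1$ uses $i_3$, its cost is at least $4/3$ and the claim follows. Otherwise $j_1$ spends time $4/3-t_1/3\ge11/12$ on $i_2$. Then $j_2$ cannot use $i_2$, because that machine would have load at least

$$\frac{161}{1800}+\frac{11}{12}+1=2+\frac{11}{1800}>2+\frac1{450}.$$

The two jobs therefore cost $\frac43+\frac{17}{12}-\frac{t_1+t_2}3\ge\frac73$, which proves the claim.

Consequently, the load of $i_2$ plus $3/2$ times the load of $i_3$ is at least

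$$\frac{31}{180}+\frac52+\frac73=\frac{901}{180}=\frac52\Big(2+\frac1{450}\Big).$$

One of these two machines thus has load at least $2+1/450$, a contradiction. □

Under the hypothesis used in [1], the approximation threshold of $R|\text{split,setup}|C_{\max}$ now lies between 2 and $48/19$. By Theorem 3, an algorithm that achieves $2+\varepsilon$ for every $\varepsilon>0$, if one exists, must be analyzed against a stronger lower bound than the job configuration LP.
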